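\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\title{A short proof of the conjugate gradient error bound\\
for shifted positive definite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newcommand{\tb}[1]{|\hskip-.08em|\hskip-.08em|#1|\hskip-.08em|\hskip-.08em|}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\wt}{\widetilde}
\newcommand{\where}{\quad\text{where}\ }
\renewcommand{\Re}{\operatorname{Re}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\begin{document}
\maketitle

\begin{abstract}
Time discretization of a parabolic problem by Laplace transformation and
quadrature leads to linear systems in which a Hermitian positive definite
matrix is shifted by a complex number lying off the negative real axis.
McLean and Thom\'ee bounded the error of the conjugate gradient method for
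such systems in terms of a Tchebyshev polynomial. We give a shorter proof of
their theorem, with the same norm and constant. We first read off the error
bound from an identity for the residual, and then obtain the convergence
factor exactly by taking one real part. The same identity also gives a
sharper bound, which has the classical form with an explicit effective
condition number.
\end{abstract}

\section{Introduction}

Let $A$ be a Hermitian positive definite operator in a complex inner product
space~$V$ of finite dimension~$N$, with eigenvalues
$\la_1\le\dots\le\la_N$, and assume $\la_1<\la_N$. We are concerned with
the equation
\begin{equation}\label{1.eq}
A_zw=g,\where A_z:=zI+A,\quad z=x+iy,\quad \phi:=\arg z\in(-\pi,\pi).
\end{equation}
We allow $z=0$, with $\phi:=0$. When the solution of the heat equation is
written as a contour integral and this integral is approximated by
quadrature, one such equation arises at each quadrature point, with $A$ a
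discrete elliptic operator, see~\cite{MT}. Most of these points lie in the
left half-plane, so it is important to permit $x+\la_1<0$.

We recall the conjugate gradient (CG) method for~\eqref{1.eq}. Starting
from any $w_0\in V$, with residual $r_0:=g-A_zw_0$, we set $V_0:=\{0\}$ and
$V_n:=\operatorname{span}\{r_0,Ar_0,\dots,A^{n-1}r_0\}$. The iterate~$w_n$
is defined by the Galerkin conditions
\begin{equation}\label{1.cg}
w_n-w_0\in V_n,\qquad r_n:=g-A_zw_n\perp V_n.
\end{equation}
The main convergence result of McLean and Thom\'ee~\cite[Theorem~3.4]{MT}
states that, in the norm given by $\tb{v}^2:=|z|\,\|v\|^2+(Av,v)$, the error
$e_n:=w_n-w$ satisfies
\begin{equation}\label{1.bd}
\tb{e_n}\le\sec(\tfrac12\phi)\,|T_n(s_z)|^{-1}\,\tb{e_0},
\where s_z:=-\frac{\la_1+\la_N+2z}{\la_N-\la_1}.
\end{equation}
Here $T_n$ is the Tchebyshev polynomial, and
$T_n(s_z)=\tfrac12(\eta_z^n+\eta_z^{-n})$ for an explicit number~$\eta_z$
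with $|\eta_z|\le1-c\la_N^{-1/2}$, $c=c(z,\la_1)>0$. Our purpose is to
give a simpler proof of all these assertions.

The proof in~\cite{MT} passes through three preliminary results. The form
$(A_zu,v)$ is shown to be bounded and coercive, and from this $w_n$ is shown
to be quasi-optimal in $w_0+V_n$. A competitor is then constructed from each
normalized polynomial and estimated in the two parts of the norm. After
insertion of a normalized Tchebyshev polynomial, $\eta_z$ is found by
solving a quadratic equation, $|\eta_z|<1$ is deduced from the signs of the
real and imaginary parts of two square roots, and the rate is taken from an
asymptotic expansion for large~$\la_N$.

For $z=0$, \eqref{1.bd} is the classical CG estimate, cf.\
Daniel~\cite{Da}. In that case Karimi and Vavasis~\cite{KV} obtained a rate
of the same order by a different argument, which does not use optimality
over the Krylov space. Complex shifts were treated before~\cite{MT} by
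Freund~\cite{Fr}, whose bounds, in other norms, rest on complex Tchebyshev
approximation problems, cf.\ Freund and Ruscheweyh~\cite{FR} and Fischer and
Freund~\cite{FF}. Later, Gu~\cite{Gu} compared the iteration with that for
the real shift~$x$, assuming $x+\la_1>0$, and
Morikuni~\cite[Theorem~3.3]{Mo} bounded the error by a best polynomial
approximation of the resolvent. Recently Chen and Persson~\cite{CP} found
sharp quasi-optimality constants for Stieltjes functions of~$A$, which
include resolvents with real shifts $z\ge0$. These later results do not
contain~\eqref{1.bd}, and we know of no proof of it simpler than that
of~\cite{MT}.

In Section~\ref{sec2} we prove the theorem from first principles, using two
observations. The first is that, in an inner product with the
residual~$r_n$, a polynomial in~$A$ of degree at most~$n$ acts on~$e_0$ as
multiplication by its value at~$-z$. This leads to~\eqref{1.bd} by a single
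application of the Cauchy--Schwarz inequality, without quasi-optimality, a
competitor or operator norm estimates. The second is that, if $a$ and $b$
are the principal square roots of $\la_1+z$ and $\la_N+z$, then $b-a$ is a
positive multiple of $\overline{b+a}$. Taking real parts gives $|\eta_z|$
exactly, and this replaces both the discussion of signs and the asymptotic
expansion. Two ingredients are shared with~\cite{MT}, namely the
polynomial~$T_n$ and the one-line coercivity estimate~\eqref{2.co}. The first
observation is a dual form of the usual polynomial argument, and belongs to
the classical connection between CG, orthogonal polynomials and quadrature,
cf.~\cite{GM}; our contribution is the shorter route that it provides.

The remaining sections are not needed for the proof. In Section~\ref{sec3}
we show that $|T_n(s_z)|$ in~\eqref{1.bd} may be replaced by
$\tfrac12(|\eta_z|^n+|\eta_z|^{-n})$, which is at least as large, and apply
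this to a special preconditioner. In Section~\ref{sec4} we return to the
heat equation.

\section{Conjugate gradient method}\label{sec2}

For any $v\in V$, the number
$e^{-i\phi/2}(A_zv,v)=e^{i\phi/2}|z|\,\|v\|^2+e^{-i\phi/2}(Av,v)$
has real part $\cos(\tfrac12\phi)\tb{v}^2$, so that, as in~\cite{MT},
\begin{equation}\label{2.co}
|(A_zv,v)|\ge\cos(\tfrac12\phi)\,\tb{v}^2.
\end{equation}
In particular, the square linear systems \eqref{1.eq} and~\eqref{1.cg} have
unique solutions. We note that $r_n=-A_ze_n$ for $n\ge0$, and begin with the
following identity.

\begin{lemma}\label{l2.1}
If $p$ is a polynomial of degree at most~$n$, then
\[
(p(A)e_0,r_n)=p(-z)\,(e_n,r_n).
\]
\end{lemma}
\begin{proof}
Write $p(\la)=p(-z)+q(\la)(\la+z)$, with $\deg q<n$. Then
$p(A)e_0-p(-z)e_n=-q(A)r_0-p(-z)(w_n-w_0)$ belongs to~$V_n$, and is
therefore orthogonal to~$r_n$.
\end{proof}

Recall that $T_n$ is the polynomial of degree~$n$ for which
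\begin{equation}\label{2.T}
T_n\bigl(\tfrac12(t+t^{-1})\bigr)=\tfrac12(t^n+t^{-n}),
\quad\text{for complex $t\ne0$}.
\end{equation}
Taking $|t|=1$, we see that $T_n$ maps $[-1,1]$ into itself. Since
$\la_j+z\notin(-\infty,0]$, we may define
\[
a:=\sqrt{\la_1+z},\quad b:=\sqrt{\la_N+z},
\quad\text{with $\Re a>0$ and $\Re b>0$}.
\]
We can now prove the theorem of McLean and Thom\'ee, with an explicit value
of~$c$.

\begin{theorem}\label{t2.2}
Let $A$ be Hermitian and positive definite with $\la_1<\la_N$, let
$\phi=\arg z\in(-\pi,\pi)$, and let $w$ and $w_n$ solve \eqref{1.eq}
and~\eqref{1.cg}. Then, for $n\ge0$ and with $s_z$ as in~\eqref{1.bd},
\[
\tb{e_n}\le\sec(\tfrac12\phi)\,|T_n(s_z)|^{-1}\,\tb{e_0}.
\]
Here $T_n(s_z)=\tfrac12(\eta_z^n+\eta_z^{-n})\ne0$, where
$\eta_z:=-(b-a)/(b+a)$, and
\begin{equation}\label{2.eta}
|\eta_z|=\frac{\Re b-\Re a}{\Re b+\Re a}\le1-c\la_N^{-1/2},
\quad\text{with}\ c:=\frac{\Re a}{(1+|z|/\la_1)^{1/2}}>0.
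\end{equation}
\end{theorem}
\begin{proof}
Let $\alpha_j$ and $\beta_j$ be the coordinates of $e_0$ and $e_n$ in an
orthonormal basis of eigenvectors of~$A$, so that those of~$r_n$ are
$-(z+\la_j)\beta_j$. By \eqref{2.co} and Lemma~\ref{l2.1}, for $\deg p\le n$,
\begin{equation}\label{2.key}
\cos(\tfrac12\phi)\,|p(-z)|\,\tb{e_n}^2\le|(p(A)e_0,r_n)|
\le\sum_{j=1}^N|p(\la_j)|\,(|z|+\la_j)\,|\alpha_j\beta_j|.
\end{equation}
We choose
\begin{equation}\label{2.p}
p(\la):=T_n\Bigl(\frac{2\la-\la_1-\la_N}{\la_N-\la_1}\Bigr),
\end{equation}
for which $p(-z)=T_n(s_z)$ and $-1\le p(\la_j)\le1$. Since
$\tb{e_0}^2=\sum_j(|z|+\la_j)|\alpha_j|^2$, and likewise for~$e_n$, the
Cauchy--Schwarz inequality bounds the sum in~\eqref{2.key} by
$\tb{e_0}\,\tb{e_n}$. Hence
$\cos(\tfrac12\phi)\,|T_n(s_z)|\,\tb{e_n}\le\tb{e_0}$.

Next, $\tfrac12(\eta_z+\eta_z^{-1})=-(b^2+a^2)/(b^2-a^2)=s_z$, so the
formula for~$T_n(s_z)$ is~\eqref{2.T}. Because
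$(b-a)(b+a)=\la_N-\la_1>0$, the number $b-a$ is a positive multiple of
$\overline{b+a}$, and thus
\[
b-a=|\eta_z|\,\overline{(b+a)}.
\]
Taking real parts gives the equality in~\eqref{2.eta}, and also
$\Re a<\Re b$. Therefore
\[
1-|\eta_z|=\frac{2\Re a}{\Re b+\Re a}\ge\frac{\Re a}{|b|}
\ge c\la_N^{-1/2},
\]
as $|b|^2\le\la_N+|z|\le(1+|z|/\la_1)\la_N$. In particular $|\eta_z|<1$,
so that $T_n(s_z)\ne0$, and the proof is complete.
\end{proof}

\section{A sharper bound and a preconditioned method}\label{sec3}

For complex~$z$, the two terms of $\eta_z^n+\eta_z^{-n}$ may nearly cancel.
For instance, if $x=-\tfrac12(\la_1+\la_N)$ and $n$ is odd, then
$|T_n(s_z)|^{-1}\to\infty$ as $y\to0$. This loss can be avoided by
using~\eqref{2.key} twice. The resulting factor
$2/(|\eta_z|^n+|\eta_z|^{-n})$, which never exceeds~$1$, occurs in the
bounds of Freund~\cite{Fr}, and the idea of adding a constant to~$T_n$ is
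taken from \cite{FF,Fr}.

\begin{theorem}\label{t3.1}
Under the assumptions of Theorem~\ref{t2.2} we have, for $n\ge0$,
\[
\tb{e_n}\le\frac{2\sec(\tfrac12\phi)}{|\eta_z|^n+|\eta_z|^{-n}}\,\tb{e_0}
\le2\sec(\tfrac12\phi)
\Bigl(\frac{\sqrt{\ka_z}-1}{\sqrt{\ka_z}+1}\Bigr)^n\,\tb{e_0},
\]
where
\begin{equation}\label{3.ka}
\ka_z:=\frac{|\la_N+z|+\la_N+x}{|\la_1+z|+\la_1+x}
\le\sec^2(\tfrac12\phi)\,\frac{\la_N+|z|}{\la_1+|z|}.
\end{equation}
\end{theorem}
\begin{proof}
With $p$ as in~\eqref{2.p}, put $p_\pm:=1\pm p$. Then
$|p_+(\la_j)|+|p_-(\la_j)|=2$. Also
$p_\pm(-z)=\pm\tfrac12\eta_z^{-n}(1\pm\eta_z^n)^2$, so that, by the
parallelogram law,
\[
|p_+(-z)|+|p_-(-z)|=|\eta_z|^n+|\eta_z|^{-n}.
\]
Adding the inequalities~\eqref{2.key} for $p_+$ and~$p_-$, and using the
Cauchy--Schwarz inequality as before, we obtain the first bound. Since
$2(\Re\sqrt\zeta\,)^2=|\zeta|+\Re\zeta$, we have $\sqrt{\ka_z}=\Re b/\Re a$,
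and the second bound follows from~\eqref{2.eta}. Finally, the numerator
of~$\ka_z$ is at most $2(\la_N+|z|)$. As $x=|z|\cos\phi$ and
\[
|\la_1+z|\ge\Re\bigl(e^{-i\phi}(\la_1+z)\bigr)=\la_1\cos\phi+|z|,
\]
the denominator is at least
$(1+\cos\phi)(\la_1+|z|)=2\cos^2(\tfrac12\phi)(\la_1+|z|)$, which
shows~\eqref{3.ka}.
\end{proof}

We now consider, as in~\cite{MT}, the preconditioner $B:=(\mu I+A)^{-1}$,
with $\mu>-\la_1$, and assume that $z-\mu\notin(-\infty,0]$. Setting
$\wt z:=(z-\mu)^{-1}$, we may write~\eqref{1.eq} as
$\wt zw+Bw=\wt z\,Bg$. Theorems \ref{t2.2} and~\ref{t3.1} apply to the CG
method for this equation, with $B$, $\wt z$ and $\wt\phi:=\arg\wt z$ in
place of $A$, $z$ and~$\phi$, also in the definition of the norm. The
eigenvalues of~$B$ lie in $(0,(\mu+\la_1)^{-1}]$, and so, by~\eqref{3.ka},
the effective condition number is at most
\[
\sec^2(\tfrac12\wt\phi)\Bigl(1+\frac{|z-\mu|}{\mu+\la_1}\Bigr).
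\]
This gives an explicit form of the statement in~\cite[Theorem~3.5]{MT} that
the convergence factor is bounded away from~$1$, independently of~$\la_N$.
For a general preconditioner the Krylov spaces are no longer generated by a
Hermitian operator, and our argument, like that of~\cite{MT}, gives no bound
of the type~\eqref{1.bd}.

\section{A model problem}\label{sec4}

In the method for the heat equation studied in~\cite{MT}, the shifts lie on
the curve $z(\xi)=1-\cosh\xi+i\sinh\xi$, $\xi\in\mathbb R$. Here
$|x|\le|y|$, so that $|\phi|\le\tfrac34\pi$, and \eqref{3.ka} shows
$\ka_z\le\sec^2(\tfrac38\pi)\,\la_N/\la_1$. Since
$(1-t)/(1+t)\le e^{-2t}$ for $0\le t\le1$, Theorem~\ref{t3.1} yields
\[
\tb{e_n}\le5.3\,\exp\bigl(-0.76\,n\sqrt{\la_1/\la_N}\,\bigr)\,\tb{e_0},
\quad\text{for $n\ge0$},
\]
at every point of the contour. For piecewise linear finite elements on
quasiuniform triangulations with mesh-size~$h$ we have
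$\la_N/\la_1=O(h^{-2})$, so a fixed reduction of the error takes
$O(h^{-1})$ iterations, uniformly over the quadrature points.

The example of~\cite[Section~5]{MT} has $\la_1=1.01380$, $\la_N=4006.79$ and
$z_j=z(jk)$, with $k=(\log20)/20$. Table~\ref{tab1} shows $\sqrt{\ka_z}$ and
$|\eta_z|=(\sqrt{\ka_z}-1)/(\sqrt{\ka_z}+1)$ at three of these points. The
last column agrees with the values reported in~\cite[Table~3.1]{MT}.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.2}
\begin{center}
\caption{Convergence factors obtained from \eqref{2.eta} and \eqref{3.ka}.}
\label{tab1}
\begin{tabular}{rrr|rr}
$j$&$x_j$&$y_j$&$\sqrt{\ka_z}$&$|\eta_z|$\\
\hline
 0&$ 0.000$&$0.000$&62.87&0.9687\\
10&$-1.348$&$2.124$&66.41&0.9703\\
20&$-9.025$&$9.975$&40.89&0.9523
\end{tabular}
\end{center}
\end{table}

\end{document}
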